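\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\DeclareMathOperator{\dv}{div}

\title{Gram matrices of sums of squares with restricted harmonic support in any number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harris showed that a binary sum of squares with few harmonic components has a positive semidefinite Gram matrix with few $SL(2)$ components, and he left open the case of $n$ variables. We determine exactly which $SL(n)$ components are needed, for every $n$, every degree $2d$ and every bound on the harmonic degree. The correspondence holds in Hilbert's cases, and in all other cases no component can be omitted. We then recover it beyond Hilbert's cases in two ways. Two components suffice once the ratio of the minimum to the maximum on the sphere exceeds a constant times $d^{-2}$, and this exponent is optimal. A bounded number of components also suffices, for all large $d$, for each fixed nonnegative ternary form times a power of $\|x\|^2$.
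\end{abstract}

\section{Introduction}

A positive semidefinite (psd) Gram matrix certifies that a form is a sum of squares (SOS), and one form usually has many such certificates. The form splits into spherical harmonics under $SO(n)$, while the matrix splits into irreducible components under $SL(n)$. We determine how far a restriction on the first decomposition restricts the second.

Hilbert found the cases in which all nonnegative forms are SOS \cite{hilbert}, and semidefinite programming later made Gram matrices a computational tool \cite{parrilo,lasserre}. Gram matrices with extra structure have been obtained from symmetry \cite{gp} and from Fourier sparsity \cite{fsp}. The work closest to ours is that of Harris \cite{harris}. He showed that a binary SOS with harmonics of degree at most $2k$ has a psd Gram matrix supported on $k+1$ components, whatever its degree $2d$. (The count printed there is smaller and needs correcting; see Remark~\ref{rem:count}.) He proposed the analog for $SL(n)$ and $SO(n)$ as future work.

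The same forms have also been studied under a margin of positivity, meaning a lower bound on the ratio of the minimum to the maximum on the sphere. Reznick proved that a margin of order $d^{-1}$ makes the form a sum of powers of linear forms \cite{reznick95}, so that one component suffices. Spectral hierarchies built on fixed Gram matrices achieve the same rate \cite{lj,bl}. If no structure is asked of the Gram matrix, a margin $d^{-2}$ is enough \cite{ff}, and the rate $d^{-4}$ has recently been announced \cite{optimal}.

Our main result settles the question of Harris, and it can be summarized as follows.
\begin{quote}
Sums of squares in $n$ variables with harmonics of degree at most $2k$ need exactly the first $\min(k,\lfloor d/2\rfloor)+1$ components of $SL(n)$ if all nonnegative $n$-ary forms of degree $2k$ are SOS. Otherwise they need all $\lfloor d/2\rfloor+1$ components.
\end{quote}
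Two further theorems restore the correspondence outside Hilbert's cases. The first shows that allowing a second component improves Reznick's margin from $d^{-1}$ to $d^{-2}$, and that for $n\ge4$ no fixed number of components does better. The second needs no margin. It treats each fixed ternary form, and each fixed form with isolated singularities that has a certificate in some degree.

Section~\ref{sec:prelim} gives the background, including a test for the presence of a component. Section~\ref{sec:tools} collects three tools for constructing Gram matrices. The theorems are stated and proved in Section~\ref{sec:structure}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials}
Throughout, $n\ge2$ and $F(n,d)$ is the space of real forms of degree $d$ in $n$ variables. We write $\ff{a}{i}=a(a-1)\cdots(a-i+1)$.

\subsubsection{Matrix group actions}
Let $x^{[d]}$ be the vector of monomials of degree $d$. We identify a symmetric matrix $Q$ with the kernel $K(x,y)=(x^{[d]})^TQy^{[d]}$, and we call the space of these kernels $\cS(n,d)$. The symbol $f\otimes g$ denotes $f(x)g(y)$. An $n\times n$ matrix $L$ acts by substitution, $(K\circ L)(x,y)=K(Lx,Ly)$. This is a congruence, so it preserves positive semidefiniteness.

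\subsubsection{Sums of squares}
We call $K$ a \emph{Gram matrix} for $p\in F(n,2d)$ if $K(x,x)=p(x)$. It is psd exactly when $K(x,y)=\ip{f(x)}{f(y)}$ for a vector $f$ of forms, and then $p=|f|^2$. Since real squares cannot cancel, the degree of $|f|^2$ in any variable is twice that of $f$. For the same reason, if $\ell$ is linear and $\ell^{2e}$ divides $|f|^2$, then $\ell^e$ divides $f$.

We call $(n,k)$ a \emph{Hilbert pair} if $n=2$, or $k\le1$, or $(n,k)=(3,2)$. These are the pairs for which every nonnegative member of $F(n,2k)$ is SOS \cite{hilbert}.

\subsection{Representation theory}

\subsubsection{Harmonic analysis}
Let $H_{n,i}$ be the space of harmonic forms of degree $i$. By the harmonic decomposition \cite{sw}, the forms of degree $2d$ with harmonics of degree at most $2k$ make up the space
\[
\cR(n,d,k)=H_{n,0}\|x\|^{2d}\oplus\cdots\oplus H_{n,2k}\|x\|^{2d-2k}=\|x\|^{2d-2k}F(n,2k).
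\]
On the unit sphere $\Sph$ we use the invariant probability measure $\sigma$, the covariant derivative $\nabla$, the Laplacian $\Delta$ and the supremum norm $\|\cdot\|_\infty$.

The Bernstein--Szeg\H{o} inequality \cite[\S5.1]{be} states that a real trigonometric polynomial $T$ of degree at most $N$ with $|T|\le1$ satisfies
\begin{equation}\label{eq:bernstein}
(T')^2\le N^2(1-T^2).
\end{equation}
Hence each rotation field $x_a\partial_b-x_b\partial_a$ has norm at most $2k$ as an operator on $F(n,2k)$. These fields span the tangent spaces of $\Sph$, and their squares sum to $\Delta$. So for $q\in F(n,2k)$ and $k\ge1$,
\begin{equation}\label{eq:derivs}
\|\Delta q\|_\infty\le 2n^2k^2\|q\|_\infty,\qquad \|\nabla^iq\|_\infty=O_n(k^4)\|q\|_\infty\quad(i\le4).
\end{equation}

\subsubsection{Clebsch--Gordan decomposition of $SL(n)$}
Pieri's rule \cite[Lectures 6 and 15]{fh} gives
\[
\cS(n,d)=V_0\oplus V_1\oplus\cdots\oplus V_{\lfloor d/2\rfloor},
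\]
where $V_j$ is the irreducible module generated by the highest weight vector
\[
K_j=(x_1y_1)^{d-2j}(x_1y_2-x_2y_1)^{2j}.
\]
These modules are pairwise nonisomorphic, so each invariant subspace is a sum of some of them. For $n=2$ we have $V_j\simeq F(2,2d-4j)$, which are the components in \cite{harris}. We put $W_m=\bigoplus_{j\le m}V_j$.

The components are detected by transvectants along lines. For $f\in F(n,d)$ define $f_a(u,v)$ by $f(u+sv)=\sum_a\binom da f_a(u,v)s^a$. For $2j\le d$ let
\begin{equation}\label{eq:psi}
\Psi_j(f\otimes g)(u,v)=\sum_{a=0}^{2j}(-1)^a\binom{2j}{a}f_a(u,v)\,g_{2j-a}(u,v),
\end{equation}
and extend $\Psi_j$ linearly. Then $\Psi_j(K\circ L)(u,v)=\Psi_jK(Lu,Lv)$ for every $L$, invertible or not. Euler's identity gives $f_a(u,v)=\frac{(d-2j)!}{d!}\partial_u^{2j-a}\partial_v^af(u)$, where $\partial_u,\partial_v$ are derivatives in constant directions. Thus for forms in $x_1,x_2$ alone, \eqref{eq:psi} is the classical transvectant:
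\begin{equation}\label{eq:cayley}
\Psi_j(f\otimes g)(u,v)=\Big(\frac{(d-2j)!}{d!}\Big)^2(u_1v_2-u_2v_1)^{2j}\sum_{a}(-1)^a\binom{2j}a\,\partial_1^{2j-a}\partial_2^af(u)\;\partial_1^a\partial_2^{2j-a}g(u).
\end{equation}
The next lemma is an $n$-variable version of \cite[Lemma 2]{harris}.

\begin{lem}\label{lem:vanish}
Let $\ell$ be linear, $g\in F(n,b)$ and $g'\in F(n,b')$. If $b+b'<2j$, then $\Psi_j(\ell^{d-b}g\otimes\ell^{d-b'}g')=0$.
\end{lem}
\begin{proof}
By continuity we may assume $\ell(u)\ell(v)\ne0$. Put $\lambda=\ell(v)/\ell(u)$. The identity
\[
\binom{d-b}{a-i}\Big/\binom da=\ff ai\,\ff{(d-a)}{b-i}\big/\ff db
\]
shows that $(\ell^{d-b}g)_a(u,v)=\lambda^a\pi(a)$ for a polynomial $\pi$ of degree at most $b$. The same holds for the second factor. So \eqref{eq:psi} is $\lambda^{2j}$ times a finite difference of order $2j$ of a polynomial of degree less than $2j$.
\end{proof}

\begin{prop}\label{prop:detect}
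The $V_j$ component of $K\in\cS(n,d)$ is zero if and only if $\Psi_jK=0$.
\end{prop}
\begin{proof}
The kernel of $\Psi_j$ is invariant, so it suffices to show that $\Psi_jK_i=0$ exactly when $i\ne j$. The kernel $K_i$ is a combination of terms $x_1^{d-b}x_2^b\,y_1^{d-b'}y_2^{b'}$ with $b+b'=2i$, so Lemma~\ref{lem:vanish} covers $i<j$. Next, $\Psi_jK$ depends only on the terms of $K(u+sv,u+s'v)$ of total degree $2j$ in $s,s'$. For $K=K_i$ this polynomial is divisible by $(s-s')^{2i}$, which covers $i>j$. Finally,
$\Psi_jK_j(e_1,e_2)=\sum_a\binom{2j}a^2\big/\big(\binom da\binom d{2j-a}\big)>0$.
\end{proof}

Let $\Sigma_j\subset F(n,2d)$ be the set of forms that have a psd Gram matrix with zero $V_j$ component. It is $GL(n)$-invariant. It is also closed, because the psd Gram matrices of a bounded set of forms are bounded: the functional $\int K(x,x)\,d\sigma$ is positive on every nonzero psd $K$.

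\section{Building Gram matrices}\label{sec:tools}

\subsection{Multiples of powers of linear forms}
The construction of \cite{harris} now carries over to any number of variables.

\begin{prop}\label{prop:osc}
A sum of forms $\ell^{2d-2m}g^2$, with $\ell$ linear and $g\in F(n,m)$, has a psd Gram matrix in $W_m$. The same holds for an integral of such forms.
\end{prop}
\begin{proof}
The kernel $\ell^{d-m}g\otimes\ell^{d-m}g$ is psd, and it lies in $W_m$ by Lemma~\ref{lem:vanish} and Proposition~\ref{prop:detect}. An integral of such forms is also a finite sum of them, since in finite dimensions the integral of a function with values in a convex cone lies in that cone.
\end{proof}

\subsection{Averaging over the sphere}
Our second tool is the operator behind Reznick's theorem \cite{reznick95}. Let $c_d=\int u_1^{2d}\,d\sigma$ and
\[
(\cB_dg)(x)=c_d^{-1}\int\ip ux^{2d}g(u)\,d\sigma(u),\qquad x\in\Sph.
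\]
Let $E_k$ be the space of restrictions of $F(n,2k)$ to $\Sph$. The Funk--Hecke formula shows that $\cB_d$ preserves $E_k$. On $E_k$ it tends to the identity as $d\to\infty$, because its kernel concentrates at $u=\pm x$. If $q\in F(n,2k)$, $k\le d$ and $\cB_d\tilde q=q$ on $\Sph$, then by homogeneity
\begin{equation}\label{eq:integral}
c_d\|x\|^{2d-2k}q(x)=\int\ip ux^{2d}\tilde q(u)\,d\sigma(u)\qquad(x\in\R^n).
\end{equation}
In particular, $\|x\|^{2d}$ is a sum of $2d$-th powers of linear forms.

\begin{lem}\label{lem:inverse}
If $k\ge1$ and $d\ge2n^2k^2$, then $\cB_d$ is invertible on $E_k$. In the operator norm induced by $\|\cdot\|_\infty$,
\[
\cB_d^{-1}=I-\frac{\Delta}{4d}+O_n(k^4d^{-2}).
\]
\end{lem}
\begin{proof}
Put $\mu_e=2e(2e+n-2)$. For unit vectors $u,x$ we have $\Delta\ip ux^{2e}=2e(2e-1)\ip ux^{2e-2}-\mu_e\ip ux^{2e}$. Hence $\cB_e(I+\Delta/\mu_e)$ is a multiple of $\cB_{e-1}$, and the two are equal because both fix the constants. It follows that $\cB_d=\prod_{e>d}(I+\Delta/\mu_e)$ on $E_k$.

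The sum $\tau=\sum_{e>d}1/\mu_e$ lies between $1/(4d+4+2n)$ and $1/(4d)$. By \eqref{eq:derivs}, $\varepsilon:=\tau\|\Delta\|\le n^2k^2/(2d)\le1/4$. Expanding the product gives $\|\cB_d-I-\tau\Delta\|\le\exp(\varepsilon)-1-\varepsilon\le\varepsilon^2$, and a Neumann series finishes the proof.
\end{proof}

\subsection{Changing the multiplier}
Write $\rho=x_1^2+x_2^2$ and $\rho'=x_3^2+\cdots+x_n^2$. Reznick \cite{reznick05} obtained obstructions to uniform denominators by rescaling the variables until the multiplier degenerates. We need to move in the opposite direction, from the degenerate multiplier $\rho^r$ to a definite one.

\begin{lem}\label{lem:perturb}
Let $q\in F(n,2k)$, and suppose that $\rho^rq$ and $q^\circ=q(0,0,x_3,\dots,x_n)$ are SOS. For every $\eta>0$, the form $(\rho+\varepsilon^2\rho')^r(q+\eta\|x\|^{2k})$ is SOS for all sufficiently small $\varepsilon>0$.
\end{lem}
\begin{proof}
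Put $d=r+k$ and $D=(\rho+\varepsilon^2\rho')^r-\rho^r$, which is SOS. The form in question equals
\[
\rho^rq+Dq^\circ+\Big[\eta(\rho+\varepsilon^2\rho')^r\|x\|^{2k}+D(q-q^\circ)\Big],
\]
so it is enough to treat the bracket. To a monomial $\mu$ of degree $d$ that has degree $a$ in $x_1,x_2$, assign the weight $\omega(\mu)=\varepsilon^{\max(r-a,0)}$.

The form $(\rho+\varepsilon^2\rho')^r\|x\|^{2k}$ is a combination of the squares $\mu^2$, and the coefficient of $\mu^2$ is at least $\omega(\mu)^2$. Indeed, $\mu$ has a factor of degree $r$ whose degree in $x_1,x_2$ is $\min(a,r)$.

Each term of $D(q-q^\circ)$ is a constant times $\varepsilon^{2i}\nu$, where $i\ge1$ and $\nu$ is a monomial of degree $e\ge2r-2i+1$ in $x_1,x_2$. Factor $\nu=\mu\mu'$ into monomials of degree $d$ whose degrees in $x_1,x_2$ are $\lfloor e/2\rfloor$ and $\lceil e/2\rceil$. For $\varepsilon\le1$ we get $\omega(\mu)\omega(\mu')=\varepsilon^{\max(2r-e,0)}\ge\varepsilon^{2i-1}$.

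In the basis $\omega(\mu)\mu$, the bracket therefore has a Gram matrix that is a diagonal matrix with entries at least $\eta$, plus a matrix with entries $O(\varepsilon)$. This is psd for small $\varepsilon$.
\end{proof}

\section{Gram matrix structure}\label{sec:structure}

For $0\le k\le d$ define
\[
m(n,d,k)=\begin{cases}\min(k,\lfloor d/2\rfloor)&\text{if $(n,k)$ is a Hilbert pair,}\\ \lfloor d/2\rfloor&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:main}
Let $n\ge2$, $0\le k\le d$ and $m=m(n,d,k)$.
\begin{enumerate}
\item[(a)] Let $p=q_1q_2$ be SOS, where $q_1\ne0$ is a sum of $(2d-2k)$-th powers of linear forms and $q_2\in F(n,2k)$. Then $p$ has a psd Gram matrix in $W_m$. If $q_2$ is itself SOS, then $p$ has one in $W_k$, for every pair $(n,k)$.
\item[(b)] There is a nonempty open subset of $\cR(n,d,k)$ that consists of sums of squares, all of whose psd Gram matrices have a nonzero component in each of $V_0,\dots,V_m$.
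\end{enumerate}
\end{thm}

Taking $q_1=\|x\|^{2d-2k}$ gives the exact correspondence between the two groups.

\begin{cor}\label{cor:main}
An $SL(n)$-invariant subspace of $\cS(n,d)$ contains a psd Gram matrix for every SOS in $\cR(n,d,k)$ if and only if it contains $W_{m(n,d,k)}$. In particular, the number of components needed is bounded independently of $d$ if and only if $(n,k)$ is a Hilbert pair.
\end{cor}

\begin{remark}\label{rem:count}
For $n=2$, part (a) is the theorem of \cite{harris}. The count printed there in Theorem~1 and Corollary~1 is $\lceil k/2\rceil+1$ in our notation, but the proof given there, through its Lemma~3, yields $k+1$. The printed count cannot hold in general. For instance, by Lemma~\ref{lem:initial} below, every psd Gram matrix of $x_1^4(x_1^2+x_2^2)^2$ has three nonzero components.
\end{remark}

The next two theorems give bounded support outside Hilbert's cases. Minima and maxima are taken over $\Sph$.

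\begin{thm}\label{thm:two}
\begin{enumerate}
\item[(a)] For each $n$ there is a constant $C_n$ with the following property. If $1\le k\le d$ and $p\in\cR(n,d,k)$ satisfies
\[
\min p\ \ge\ C_n\frac{k^4}{d^2}\max p\ >\ 0,
\]
then $p=\sum_i\ell_i^{2d-2}h_i^2$ for linear forms $\ell_i,h_i$. In particular, $p$ has a psd Gram matrix in $V_0\oplus V_1$.
\item[(b)] Let $n\ge4$ and fix $m$. There is $c>0$ such that, for all large $d$, some $p\in\cR(n,d,2)$ with $\min p\ge cd^{-2}\max p>0$ has no psd Gram matrix in $W_m$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:eventual}
Let $k\ge1$ and $q\in F(n,2k)$. Assume one of the following.
\begin{enumerate}
\item[(i)] Some $\|x\|^{2r}q$ is SOS, and the partial derivatives of $q$ have finitely many common zeros in complex projective space.
\item[(ii)] $n=3$ and $q$ is nonnegative.
\end{enumerate}
Put $m=(n-1)(2k-2)+1$. Then $\|x\|^{2d-2k}q$ has a psd Gram matrix in $W_m$ for all sufficiently large $d$.
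\end{thm}

Thus $4k-2$ components eventually suffice for each nonnegative ternary form of degree $2k$. For $k\ge3$, Theorem~\ref{thm:main} shows that the threshold on $d$ must depend on the form.

\subsection{The components that are needed}

We prepare the proof of Theorem~\ref{thm:main} with three lemmas. The first shows that a zero of the form forces the low components.

\begin{lem}\label{lem:initial}
Suppose that $K(e_2+se_1,e_2+s'e_1)=(ss')^lR(s,s')$ for a polynomial $R$ with $R(0,0)\ne0$. Then $\Psi_jK\neq0$ for all $j\le\min(l,d-l)$. In particular, $x_1^{2l}\|x\|^{2d-2l}\notin\Sigma_j$ for these $j$.
\end{lem}
\begin{proof}
Let $r=d-l$, $\mu=x_1^lx_2^r$ and $L_\varepsilon=\operatorname{diag}(\varepsilon,1,0,\dots,0)$. Then $\varepsilon^{-2l}K\circ L_\varepsilon\to R(0,0)\,\mu\otimes\mu$ as $\varepsilon\to0$, so it suffices to show that $\Psi_j(\mu\otimes\mu)\ne0$. Evaluate \eqref{eq:cayley} at $u=e_1+e_2$ and $v=e_2$, and put $a=j+i$. The result is a nonzero multiple of
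\[
\sum_i\frac{(-1)^i}{(j+i)!\,(j-i)!\,(b+i)!\,(b-i)!\,(c+i)!\,(c-i)!},\qquad b=l-j,\quad c=r-j.
\]
By Dixon's identity \cite[Chapter 5]{gkp}, this sum equals $(j+b+c)!/\big(j!\,b!\,c!\,(j+b)!\,(b+c)!\,(c+j)!\big)$, which is not zero.

For the last claim, $|f|^2=x_1^{2l}\|x\|^{2d-2l}$ implies $f=x_1^lg$ with $|g(e_2)|=1$.
\end{proof}

To force the high components, we construct forms whose certificates must attain equality in \eqref{eq:bernstein}. Fix $r\ge1$ and set
\[
\alpha=\frac{\pi}{4r},\qquad t=x_2\cot\alpha,\qquad X+\mathrm iY=(x_1+\mathrm ix_2)^r,
\]
so that $X^2+Y^2=\rho^r$. Define
\begin{align*}
P_2&=x_1^4+t^2x_3^2+t^2x_4^2+x_3^2x_4^2-4x_1tx_3x_4+(tx_3-x_1x_4)^2+(tx_4-x_1x_3)^2,\\
P_3&=x_1^6+t^4x_3^2+t^2x_3^4-3x_1^2t^2x_3^2+x_3^2(t^2-x_1^2)^2.
\end{align*}
These are rescalings of the Choi--Lam form \cite{cl} and the Motzkin form \cite{motzkin}, with squares added. We view $P_2$ as a form in $n\ge4$ variables and $P_3$ as a ternary form. We parametrize the circle $\rho=1$ by $(x_1,x_2)=(\cos\theta,\sin\theta)$.

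\begin{lem}\label{lem:sos}
The forms $\rho^rP_2$ and $\rho^rP_3$ are SOS.
\end{lem}
\begin{proof}
On the circle, $t\mp x_1=\sin(\theta\mp\alpha)/\sin\alpha$ and $(X\mp Y)^2=2\sin^2 (r(\theta\mp\alpha))$. Since $|\sin r\varphi|\le r|\sin\varphi|$ and $r\sin\alpha\le\pi/4$, we have there
\begin{equation}\label{eq:XY}
(X\mp Y)^2\le2(t\mp x_1)^2.
\end{equation}
Direct expansion gives
\begin{align*}
\rho^rP_2&=(Xx_1^2-Yx_3x_4)^2+(Yx_1^2-Xx_3x_4)^2+\tfrac12R_+(x_3+x_4)^2+\tfrac12R_-(x_3-x_4)^2,\\
\rho^rP_3&=(Xx_1^3-Ytx_3^2)^2+(Yx_1^3-Xtx_3^2)^2+R_0x_3^2,
\end{align*}
where
\[
R_\pm=2\rho^r(t\mp x_1)^2-x_1^2(X\mp Y)^2,\qquad R_0=\rho^r\big(t^4-3t^2x_1^2+(t^2-x_1^2)^2\big)+4XYtx_1^3.
\]
Nonnegative binary forms are SOS, so it remains to check the signs of these three forms on the circle. For $R_\pm$ this is \eqref{eq:XY}. The form $R_0$ is even in $x_2$, so we may assume $tx_1\ge0$. Using $4XY=2-2(X-Y)^2$, then \eqref{eq:XY} and $x_1^2\le1$, we find
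\[
R_0=(t-x_1)^2(2t^2+4tx_1+x_1^2)-2tx_1^3(X-Y)^2\ge(t-x_1)^2(2t^2+x_1^2)\ge0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:rigid}
Let $\kappa\in\{2,3\}$, $r\ge\kappa$ and $d=r+\kappa$. On the plane spanned by $e_1,e_2$, every psd Gram matrix $K$ of $\rho^rP_\kappa$ satisfies
\begin{equation}\label{eq:rigid}
K(x,y)=(x_1y_1)^\kappa\big(X(x)X(y)+Y(x)Y(y)\big).
\end{equation}
Moreover, $\Psi_jK\ne0$ for every $j\le\lfloor d/2\rfloor$.
\end{lem}
\begin{proof}
Write $K(x,y)=\ip{f(x)}{f(y)}$. Comparing degrees and extreme coefficients in $x_3,\dots,x_n$ shows that
\[
f=x_1^2A+x_3U+x_4U'+x_3x_4B\quad(\kappa=2),\qquad f=x_1^3A+x_3U+tx_3^2B\quad(\kappa=3).
\]
Here $A,B,U,U'$ are vectors of forms in $x_1,x_2$, the vectors $A,B$ have degree $r$, and $|A|^2=|B|^2=\rho^r$.

At $\theta=\pm\alpha$ we have $t=\pm x_1\neq0$. For either angle, $P_2$ vanishes at $(x_3,x_4)=(x_1,t)$ and $(-x_1,-t)$, while $P_3$ vanishes at $x_3=x_1$ and $x_3=-x_1$. Adding the two resulting equations $f=0$ gives $x_1A+tB=0$ in both cases. Hence $T(\theta)=-\ip AB$ is a trigonometric polynomial of degree at most $2r$ with $|T|\le1$ and $T(\pm\alpha)=\pm1$.

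The function $\arcsin T$ is continuous, and it is smooth outside a discrete set. By \eqref{eq:bernstein} it is $2r$-Lipschitz. It increases by $\pi=2r\cdot2\alpha$ across $[-\alpha,\alpha]$, so it equals $2r\theta$ on that interval. Therefore $T=\sin2r\theta$ identically.

Let $A_\nu,B_\nu$, for $|\nu|\le r$, be the Fourier coefficients of $A,B$ on the circle. Parseval's identity and $A_{-\nu}=\overline{A_\nu}$ give $|A_r|^2\le1/2$, and likewise $|B_r|^2\le1/2$. The top Fourier coefficient of $T$ has modulus $1/2$, and this is at most $|A_r||B_r|$. So $|A_r|^2=1/2$ and $A_\nu=0$ for $|\nu|<r$. Thus $A=a\cos r\theta+b\sin r\theta$ for constant vectors $a,b$, which are orthonormal because $|A|=1$. This proves \eqref{eq:rigid}.

It follows that
\[
K(e_2+se_1,e_2+s'e_1)=(ss')^\kappa\operatorname{Re}\big[(1-\mathrm is)^r(1+\mathrm is')^r\big].
\]
Lemma~\ref{lem:initial} now covers $j\le\kappa$. The coefficient of $s^a(s')^{2j-a}$ in this polynomial is $(-1)^{j-a}\binom r{a-\kappa}\binom r{2j-a-\kappa}$. Its sign cancels the alternation in \eqref{eq:psi}, and we obtain
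\[
(-1)^j\,\Psi_jK(e_2,e_1)=\sum_{a=0}^{2j}\binom{2j}a\frac{\binom r{a-\kappa}\binom r{2j-a-\kappa}}{\binom da\binom d{2j-a}}.
\]
All terms are nonnegative, and the term $a=j$ is positive when $\kappa\le j\le d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $q_2$ is SOS, Proposition~\ref{prop:osc} gives a psd Gram matrix in $W_k$. In any case $q_2\ge0$, because $p\ge0$ and $q_1>0$ on a dense set. For a Hilbert pair, $q_2$ is therefore SOS. For any other pair, $W_m=\cS(n,d)$.

(b) Let $Z=\Sigma_0\cup\cdots\cup\Sigma_m$, a closed $GL(n)$-invariant set. It suffices to find one SOS $p_0\in\cR(n,d,k)$ outside $Z$. Indeed, $\|x\|^{2d}$ has a positive definite Gram matrix, so for small $\eta>0$ the form $p_0+\eta\|x\|^{2d}$ is interior to the SOS cone and still lies outside $Z$.

If $m=\min(k,\lfloor d/2\rfloor)$, take $p_0=x_1^{2m}\|x\|^{2d-2m}$ and apply Lemma~\ref{lem:initial}.

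Otherwise $(n,k)$ is not a Hilbert pair and $k<\lfloor d/2\rfloor$. Put $\kappa=3$ if $n=3$ and $\kappa=2$ if $n\ge4$. Then $\kappa\le k$ and $r=d-\kappa\ge\kappa$. By Lemmas~\ref{lem:sos} and~\ref{lem:rigid}, the form $\rho^rP_\kappa$ is SOS and lies outside $Z$. Setting $x_1=x_2=0$ in $P_\kappa$ leaves $x_3^2x_4^2$ or $0$, so Lemma~\ref{lem:perturb} applies. Choosing first $\eta$ and then $\varepsilon$ small, we get a form
\[
(\rho+\varepsilon^2\rho')^r\big(P_\kappa+\eta\|x\|^{2\kappa}\big)
\]
that is SOS and lies outside $Z$. The substitution $x_i\mapsto x_i/\varepsilon$ for $i\ge3$ preserves both properties, and it turns the first factor into $\|x\|^{2r}$. The resulting form $p_0$ lies in $\cR(n,d,\kappa)\subseteq\cR(n,d,k)$.
\end{proof}

\begin{example}
Take $n=4$, $k=2$ and $d=6$, so that $r=4$. At $(x_1,x_2)=(s,1)$ we have $x_1^2X=s^2-6s^4+s^6$ and $x_1^2Y=-4s^3+4s^5$. By \eqref{eq:rigid}, every psd Gram matrix $K$ of $\rho^4P_2$ has the following block in the rows and columns $x_1^ax_2^{6-a}$, $2\le a\le6$:
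\[
\begin{pmatrix}1&0&-6&0&1\\0&16&0&-16&0\\-6&0&36&0&-6\\0&-16&0&16&0\\1&0&-6&0&1\end{pmatrix}.
\]
Hence $\Psi_3K(e_2,e_1)=-\frac6{15}-\frac{16}{20}-\frac6{15}=-\frac85$. The nearby forms produced in the proof lie in $\cR(4,6,2)$ after rescaling and need $V_3$. For binary and ternary forms with the same $d$ and $k$, the components $V_0,V_1,V_2$ suffice.
\end{example}

\subsection{Two components under a margin of positivity}

The cone generated by the forms $\ell^{2d-2}h^2$ appears in \cite{blenders} as the dual of the cone of convex forms. To place $p$ in it, we write $p$ as a sum of squares of nonpolynomial functions and average their tangent linear forms. Our model is the proof of the Fefferman--Phong inequality \cite{fp} by Lerner and Morimoto, and we use their decomposition theorem.

\begin{prop}[{\cite[\S3.1]{lm}}]\label{prop:lm}
For each $s$ there are constants $N_0$ and $C$ with the following property. Every nonnegative $C^{3,1}$ function $a$ on $\R^s$ with bounded fourth derivatives is a sum of the squares of $N_0$ functions $b$ of class $C^{1,1}$, each satisfying
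\[
\|b''\|_\infty^2+\|(b'\otimes b'')'\|_\infty\le C\|a^{(4)}\|_\infty.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Normalize $\max p=1$, and let $q\in E_k$ be the restriction of $p$. The hypothesis implies $d\ge\sqrt{C_n}\,k^2$, so Lemma~\ref{lem:inverse} applies if $C_n$ is large.

Fix finitely many smooth functions $\chi_i$ on $\Sph$, each compactly supported in a chart, with $\sum_i\chi_i^2=1$. Apply Proposition~\ref{prop:lm} in these charts to $\chi_i^2(q-\min q)$, and use \eqref{eq:derivs}. The resulting functions vanish outside the support of $\chi_i$, so their first derivatives are controlled by their second derivatives. We obtain $q-\min q=\sum_\nu g_\nu^2$ with $O_n(1)$ terms, where each $g=g_\nu$ is $C^{1,1}$ on $\Sph$ and
\begin{equation}\label{eq:gbounds}
\|\nabla g\|_\infty^2+\|\nabla^2g\|_\infty^2+\|\nabla(\nabla g\otimes\nabla^2g)\|_\infty=O_n(k^4).
\end{equation}

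Put $N=2d$. For one such $g$, define
\[
\gamma=g+\frac{\Delta g}{2N},\qquad\beta=\nabla g,\qquad w(u)=\gamma(u)u+\beta(u)\in\R^n.
\]
Fix $x$ and let $P(u)=\ip ux^N$. For a tangent vector $\beta$, the Euclidean Hessian satisfies $D^2P(\beta,\beta)=\nabla^2P(\beta,\beta)+NP|\beta|^2$. Therefore
\[
\ip ux^{N-2}\ip wx^2=\gamma^2P+\frac2N\gamma\ip{\nabla P}{\beta}+\frac{P|\beta|^2}{N-1}+\frac{\nabla^2P(\beta,\beta)}{N(N-1)}.
\]
By \eqref{eq:gbounds}, both $\gamma\beta$ and $\nabla(\beta\otimes\beta)$ are Lipschitz, so we may integrate by parts. The integral of the left side over $\Sph$ is then the integral of $P$ against
\[
\gamma^2-\frac2N\dv(\gamma\beta)+\frac{|\beta|^2}{N-1}+\frac{\dv\dv(\beta\otimes\beta)}{N(N-1)}.
\]
Since $g\Delta g+|\nabla g|^2=\frac12\Delta(g^2)$, this density equals
\[
g^2-\frac{\Delta(g^2)}{2N}+\frac{(\Delta g)^2}{4N^2}-\frac{\dv(\Delta g\,\nabla g)}{N^2}+\frac{|\nabla g|^2+\dv\dv(\nabla g\otimes\nabla g)}{N(N-1)}.
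\]
The last three terms are $O_n(k^4d^{-2})$ by \eqref{eq:gbounds}. Summing over $\nu$ gives
\[
\int\ip ux^{2d-2}\sum_\nu\ip{w_\nu(u)}x^2\,d\sigma=\int\ip ux^{2d}\psi(u)\,d\sigma,\qquad\psi=q-\min q-\frac{\Delta q}{4d}+O_n(k^4d^{-2}).
\]
Let $\tilde q=\cB_d^{-1}q$. By Lemma~\ref{lem:inverse}, $\tilde q-\psi=\min q+O_n(k^4d^{-2})$, which is nonnegative if $C_n$ is large enough. Now \eqref{eq:integral} yields
\[
c_d\,p(x)=\int\ip ux^{2d-2}\Big(\sum_\nu\ip{w_\nu(u)}x^2+(\tilde q-\psi)(u)\ip ux^2\Big)d\sigma(u),
\]
and Proposition~\ref{prop:osc} and its proof give both conclusions.
\end{proof}

For the lower bound we show that one missing component prevents the squared forms from varying on scales below $d^{-1/2}$. Let $\phi(z)=1/\cosh z$.

\begin{lem}\label{lem:smooth}
Let $J\ge4$ and $d\ge4J$, and suppose that $K(x,y)=\ip{f(x)}{f(y)}$ satisfies $\Psi_JK=0$. Let $u(\theta)$ be a unit-speed great circle and put $G(z)=f(u(z/\sqrt d))$. Then
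\[
\sup_{|z|\le1}|G'''(z)|^2\le C\int_\R|G|^2\phi\,dz,
\]
where $C$ depends only on $J$.
\end{lem}
\begin{proof}
Let $G_a(z)=d^{a/2}f_a(u(\theta),u'(\theta))$ with $\theta=z/\sqrt d$. The function $f_a(u,v)$ is the polarization of $f$ at $d-a$ copies of $u$ and $a$ copies of $v$. Since $u''=-u$, we get
\[
G_0=G,\qquad G_a'=(1-a/d)G_{a+1}-aG_{a-1}.
\]
For $a\le2J$, it follows that $G_a$ is $\gamma_aG^{(a)}$ plus a combination of lower derivatives of $G$. Here $\gamma_a\ge1$, and all coefficients are constants bounded in terms of $J$. The hypothesis reads $\sum_a(-1)^a\binom{2J}a\ip{G_a}{G_{2J-a}}=0$.

Put $N_a^2=\int|G^{(a)}|^2\phi$ and $M=\sum_{a<J}N_a$. Multiply the last identity by $\phi$ and integrate by parts until no derivative of $G$ has order above $J$. The term with index $a$ contributes $(-1)^J\binom{2J}a\gamma_a\gamma_{2J-a}N_J^2$, and these contributions all have the same sign. Every other contribution is $O_J(M(M+N_J))$, because $|\phi^{(i)}|=O_i(\phi)$. Hence $N_J=O_J(M)$.

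One integration by parts also gives $N_a^2\le N_{a-1}(N_a+N_{a+1})$. By induction on $a$, this implies $N_a\le\varepsilon N_{a+1}+O_{a,\varepsilon}(N_0)$ for every $\varepsilon>0$. Thus $M\le\varepsilon N_J+O_{J,\varepsilon}(N_0)$, and so $N_a=O_J(N_0)$ for all $a\le J$. Sobolev's inequality on $[-1,1]$ bounds $G'''$ in terms of $N_3$ and $N_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
The Choi--Lam form
\[
Q=x_1^4+x_2^2x_3^2+x_2^2x_4^2+x_3^2x_4^2-4x_1x_2x_3x_4
\]
is nonnegative and not SOS \cite{cl}. It is also the example used for unrestricted Gram matrices in \cite{optimal}. The SOS cone is closed, so $Q(1,\xi)$ has positive distance from the sums of squares of quadratic polynomials, in the supremum norm on the unit ball of $\R^3$.

Let $0<\lambda\le1$ and $\delta=\lambda/\sqrt d$, and put
\[
p=\|x\|^{2d-4}\big(Q(\delta x_1,x_2,x_3,x_4)+\lambda\delta^4\|x\|^4\big).
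\]
Then $\min p\ge\lambda^5d^{-2}$ and $\max p\le9$. Suppose that $p$ has a psd Gram matrix $\ip{f(x)}{f(y)}$ in $W_m$. Below, implied constants depend only on $m$.

On each great circle with $u(0)=e_1$ we have $|G(z)|^2=O(d^{-2}(1+z^4))$. Lemma~\ref{lem:smooth} with $J=\max(m+1,4)$ gives $|G'''|=O(1/d)$ on $[-1,1]$. For $\xi$ in the span of $e_2,e_3,e_4$, let
\[
h(\xi)=\delta^{-2}f\big(e_1\cos(\delta|\xi|)+\xi\,\sin(\delta|\xi|)/|\xi|\big),
\]
and let $T$ be the second-order Taylor polynomial of this smooth map at $0$. Along each ray, $h(\xi)=\delta^{-2}G(\lambda|\xi|)$. Hence $|h-T|=O(\delta^{-2}\lambda^3/d)=O(\lambda)$ on the unit ball. Also $|h|^2\to Q(1,\xi)+\lambda$ uniformly on that ball as $d\to\infty$. So $|T|^2$ is within $O(\lambda)+o(1)$ of $Q(1,\xi)$. This is impossible for a small fixed $\lambda$ and all large $d$.
\end{proof}

\subsection{A fixed form in large degree}

The last proof factors the zeros of $q$ out through an ideal generated in bounded degree. It then applies Reznick's averaging argument to a positive definite matrix of forms; for matrix versions of his theorem see \cite{dhl,ff}.

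\begin{proof}[Proof of Theorem~\ref{thm:eventual}]
Assume (i). Let $I_e$ be the set of $g\in F(n,e)$ such that
\[
\|x\|^{2N-2k}q-\varepsilon\|x\|^{2N-2e}g^2
\]
is SOS for some $\varepsilon>0$ and some $N\ge\max(k,e)$. The forms $2g^2+2h^2-(g+h)^2$ and $\|x\|^2g^2-(x_ig)^2$ are SOS, so $I=\bigoplus_eI_e$ is a homogeneous ideal. By definition, $\|x\|^2g\in I$ implies $g\in I$. In particular, $I$ is saturated.

If $\|x\|^{2r}q=\sum_if_i^2$, then each $f_i$ lies in $I$. So $\|x\|^{2r}q$ and its partial derivatives lie in $I$. Cancelling powers of $\|x\|^2$ shows first that $q\in I$, and then that every $\partial_iq\in I$.

Consequently $I$ is either the unit ideal or the ideal of a finite scheme. This scheme is contained in the finite complete intersection cut out by $n-1$ general combinations of the $\partial_iq$. The complete intersection imposes independent conditions on forms of degree $(n-1)(2k-2)=m-1$, and hence so does each of its subschemes. The saturated ideal of a finite scheme with this property is $m$-regular, and so it is generated in degrees at most $m$ \cite[Chapter 4]{eisenbud}. In either case, $I_N=F(n,N-m)\,I_m$ for all $N\ge m$.

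Let $g$ be a vector whose entries form a basis of $I_m$. Averaging the identities that define these entries, we get for some $N\ge m$ and $\varepsilon>0$ that
\[
\|x\|^{2N-2k}q=\varepsilon\|x\|^{2N-2m}|g|^2+\sum_if_i^2.
\]
Each $f_i$ lies in $I_N$, so $f_i=\ip{a_i}g$ for a vector $a_i$ of forms. The right side is therefore $g^TMg$, where $M=\varepsilon\|x\|^{2N-2m}\mathrm{Id}+\sum_ia_ia_i^T$ is positive definite on $\Sph$. Since $\cB_{d-m}$ tends to the identity on $E_{N-m}$, the entrywise preimage $\tilde M=\cB_{d-m}^{-1}M$ exists and is positive definite on $\Sph$ for all large $d$. By \eqref{eq:integral},
\begin{equation}\label{eq:eventual}
c_{d-m}\|x\|^{2d-2k}q(x)=\int\ip ux^{2d-2m}\,g(x)^T\tilde M(u)g(x)\,d\sigma(u),
\end{equation}
and Proposition~\ref{prop:osc} applies.

Now assume (ii) and $q\ne0$. Write $q=h^2q'$, where $q'$ is squarefree and nonnegative of degree $2k'$. If $k'=0$, Theorem~\ref{thm:main}(a) gives a psd Gram matrix in $W_k\subseteq W_{4k-3}$. Otherwise $q'$ satisfies (i). Indeed, a reduced plane curve has finitely many singular points, and Scheiderer proved that every nonnegative ternary form times a suitable power of $\|x\|^2$ is SOS \cite{scheiderer}. Multiplying \eqref{eq:eventual} for $q'$ by $h^2$ replaces $g$ by $hg$. This vector has degree $(k-k')+(4k'-3)\le4k-3$, so Proposition~\ref{prop:osc} applies again.
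\end{proof}

\section{Conclusion}

Restricted harmonic support forces restricted $SL(n)$ support, uniformly in the degree, in Hilbert's cases and in no others. Beyond those cases, bounded support returns under a margin of order $d^{-2}$, or for a fixed form in large degree under the hypotheses of Theorem~\ref{thm:eventual}. We do not know whether the assumption on singular points in that theorem can be removed for $n\ge4$. It also remains to find the optimal margin when the number of components grows with $d$.

\end{document}
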